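# Clustering with Sublinearly Many Calls to an Approximate Nearest Neighbour Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-median and $k$-means clustering of $n$ points in $\mathbb{R}^d$ that are already stored in a $c$-approximate nearest neighbour (ANN) index. The algorithm may query the index at any location and draw uniform samples, and has no other access to the data. For $k\ge 2$, either kind of access alone requires $\Omega(n)$ queries for an $O(1)$-approximation. With both, we show that the query complexity is $\min\{n,\sqrt{nk\,c^d}\}$, up to a factor $n^{o(1)}\log^2\Delta$, where $\Delta$ bounds the spread of the data. The upper bound produces an $\epsilon$-coreset and makes no assumption on cluster sizes. The lower bound holds for every constant approximation factor. In particular, an exact oracle gives about $\sqrt{nk}$ queries in every dimension, and an approximate oracle stops being useful when $c^d$ reaches $n/k$.

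## 1 Introduction

A large collection of vectors is often kept inside a nearest neighbour index long before anyone asks to cluster it. Drawing random records from such a collection is cheap, but random records are not enough for clustering. A few distant points can dominate the cost, and a small sample misses them.

Ullah, Lang, Arora and Braverman (2023) showed that $k$-median clustering and coreset construction are possible when the geometry is visible only through an ANN oracle. They use one call per data point. They remark that this is optimal, since any point left unexamined could change the optimal clustering. In their setting the oracle holds the candidate centers, and the data points are the queries. If the oracle holds the data, however, a single answer also certifies that a whole ball contains no data point. This suggests two questions. *Can a data set be clustered through its own ANN index, without seeing most of its points?* If so, *how accurate does the index have to be?*

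We answer both. Our contributions are the following.

1. We construct $\epsilon$-coresets for $k$-median and $k$-means from about $\sqrt{nk\,c^d}$ uniform samples and blackbox ANN calls. The dimension enters only through $c^d$, and the oracle may choose its answers adversarially.

2. We prove a lower bound of the same order in $n$, $k$, $c$ and $d$ simultaneously. The two bounds also agree along the trade-off between samples and ANN calls.

3. Our main tool lists all data points far from a given set of anchors. Its cost is nearly proportional to the number of moderately far points, however many points lie near the anchors.

### 1.1 Prior Work

Uniform sampling gives sublinear clustering algorithms if one accepts additive error or assumes balanced clusters (Mishra et al., 2001; Meyerson et al., 2004). Huang et al. (2023) show that the dependence on balance is necessary, already for $k=2$. Indyk (1999) clusters a sample of about $\sqrt{nk}$ points and then treats the worst-served points separately. Our algorithm has the same outline, but he finds those points by scanning the input. Xue et al. (2023) obtain coresets with about $\sqrt{nk}$ *quantum* queries, and prove a matching lower bound.

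The work closest to our model is that of Har-Peled et al. (2016), who explore a hidden set by nearest neighbour queries. They approximate its $k$-center clustering, with constants exponential in $d$. For $k$-median, their results give only full recovery of the data, using $2^{O(d)}n$ exact queries. Black and So (2026) determine the worst-case cost of full recovery within a compact domain, and show that it is exponential in $d$ even in a Euclidean ball. Our queries may lie far outside the data, so that lower bound does not apply. Czumaj et al. (2005) estimate the weight of a Euclidean minimum spanning tree in fixed dimension with $\tilde O(\sqrt n)$ calls to richer geometric oracles. We know of no earlier sublinear bound for worst-case $k$-median or $k$-means with nearest neighbour access, even on the line.

We borrow several techniques. Random rays, and the solid angles of Voronoi facets, are used by Mitchell et al. (2018) to find significant Delaunay edges of an explicit point set. The union bound over cuts is due to Karger (1993). Treating clusters far from all centers by their counts follows Cohen-Addad et al. (2021). Removing the dimension from a coreset analysis by terminal embeddings follows Huang and Vishnoi (2020).

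### 1.2 Overview of results

A *query* is either a uniform sample or an ANN call. Section 2 gives the definitions. We begin with the upper bound.

**Theorem 1** (Coreset). *Let $P$ be a set of $n$ points in $\mathbb{R}^d$ with pairwise distances in $[1,\Delta]$, and let $0<\epsilon\le 1/2$. Given uniform samples and a $c$-ANN oracle for $P$, an $\epsilon$-coreset for $k$-median or $k$-means can be computed with probability $1-O(n^{-2})$ using*
$$\min\Big\{O(n\log n),\ \ \epsilon^{-3}\sqrt{nk\,c^d}\cdot E\cdot\log^2\Delta\Big\}$$
*queries, where $E=2^{O(\sqrt{\log n\log\log n})}$. One may also take $E=2^{O(d)}\log^2 n$. All implied constants are absolute.*

Without further queries, the coreset can be clustered, or reduced to size $\mathrm{poly}(k/\epsilon)$ by an offline construction. Our second result shows that even a rough clustering costs about as much.

**Theorem 2** (Lower bound). *Let $d\ge1$, $c\ge1$, $\alpha\ge1$, $k\ge2$ and $n\ge 13000\,\alpha k$. There is $\Delta=(nd)^{O(1)}$ for which the following holds. Any algorithm that returns an $\alpha$-approximate $k$-median or $k$-means solution with probability at least $2/3$, for every input and every $c$-ANN oracle, makes*
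$$\Omega\Big(\min\big\{n/\alpha,\ \sqrt{nk\,c^d/\alpha}\big\}\Big)$$
*queries in the worst case. If it uses only samples, or only ANN calls, it makes $\Omega(n/\alpha)$ queries.*

**Applications.** Table 1 lists the main regimes. For a $(1+\gamma)$-approximate index with small $\gamma$, the price of approximation is about $e^{\gamma d/2}$. Accuracy $\gamma=O(1/d)$ is therefore as good as exactness, while $\gamma$ of order $\log(n/k)/d$ can remove the whole advantage.

| Access to the data | Regime | Queries |
|---|---|---|
| Samples only, or ANN calls only | any $c,d$ | $\Omega(n)$ |
| Both | constant $c,d$ | $\tilde\Theta(\sqrt{nk})$ |
| Both | $c=1+O(1/d)$ | $\sqrt{nk}\cdot n^{o(1)}$ |
| Both | $c^d\le n/k$ | $\sqrt{nk\,c^d}\cdot n^{o(1)}$ |
| Both | $c^d\ge n/k$ | $\tilde\Theta(n)$ |

Table 1: Query complexity of $O(1)$-approximate clustering with $k\ge2$, when $d\le n^{O(1)}$ and $\Delta$ is a sufficiently large polynomial in $n$.

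## 2 Preliminaries and definitions

Throughout, $P\subset\mathbb{R}^d$ consists of $n\ge4$ distinct points with pairwise distances in $[1,\Delta]$, where $\Delta\ge2$. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, and $\rho(x,S)=\min_{y\in S}|x-y|$. The uniform probability measure on the unit sphere is $\sigma$, and the area of that sphere is $\omega$ (so $\omega=2$ for $d=1$).

**Clustering and coresets.** Fix $z=1$ for $k$-median or $z=2$ for $k$-means. Let $\mathsf{COST}(P,\mathcal C)=\sum_{p\in P}\rho(p,\mathcal C)^z$, with the weighted sum used for weighted sets. Let $\mathsf{OPT}$ be the minimum over sets $\mathcal C\subset\mathbb{R}^d$ of at most $k$ centers, attained at $\mathcal C^*$. A solution is $\alpha$-approximate if its cost is at most $\alpha\,\mathsf{OPT}$.

**Definition 1** ($\epsilon$-coreset). *A weighted set $S$ is an $\epsilon$-coreset of $P$ if $|\mathsf{COST}(S,\mathcal C)-\mathsf{COST}(P,\mathcal C)|\le\epsilon\,\mathsf{COST}(P,\mathcal C)$ for every nonempty $\mathcal C\subset\mathbb{R}^d$ of size at most $k$.*

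**Access to the data.** The algorithm knows $n,d,c$ and $\Delta$. A *sample* is an independent uniform point of $P$.

**Definition 2** ($c$-ANN oracle for $P$). *Given any $q\in\mathbb{R}^d$, the oracle returns a point $y\in P$ with $|q-y|\le c\,\rho(q,P)$. Its choice among the valid answers is arbitrary and may depend on the history.*

Ullah et al. (2023) also allow the oracle to fail. If each answer is invalid with probability at most $\xi$ given the history, the failure probability of our algorithm grows by at most $\xi$ per call.

**Solid angles.** For a finite set $Q$ and distinct $y,v\in Q$, their *Voronoi facet* is
$$\{q:\ |q-y|=|q-v|<|q-v'|\ \text{ for all } v'\in Q\setminus\{y,v\}\}.$$

**Definition 3** (Flux). *Let $w_Q(y,v)$ be the $\sigma$-measure of the directions in which a ray from $y$ meets this facet. For disjoint nonempty finite sets $X,Y$, the flux between them is $\Phi(X,Y)=\sum_{y\in Y}\sum_{x\in X}w_{X\cup Y}(y,x)$.*

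## 3 Finding the Far Points

Suppose we know a nonempty set $A\subseteq P$ of *anchors* and want all points of $P$ far from $A$. Most of $P$ may lie within distance $r$ of $A$, and we cannot afford to list that part. Set
$$\Lambda=10\ln n+2d\ln c,\qquad \kappa=\sqrt{\Lambda/d},\qquad K=34\Lambda,\qquad L=\ln(45\Lambda\Delta).$$
A *probe from $x$* is a random point $x+su$. Here $u\sim\sigma$, and independently $s\in[1/(3\kappa),\,15d\kappa\Delta]$ is chosen with $\ln s$ uniform. On its support, the law $\mu_x$ of a probe has density
$$\frac{1}{L\,\omega\,|q-x|^d}.\tag{1}$$

---

**Algorithm 1** Search for far points

1. **Input:** anchors $A$, radius $r>0$, number of probes $T$
2. $D\leftarrow A$
3. **while** some $x\in D$ is unprocessed **do**
4. &emsp; Call the oracle on $T$ independent probes from $x$, and mark $x$ processed
5. &emsp; Add to $D$ every answer $y$ with $\rho(y,A)>r$
6. **Output:** $D$

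---

**Theorem 3.** *Algorithm 1 makes $T|D|\le T\,(|A|+|\{p\in P:\rho(p,A)>r\}|)$ calls. With probability at least $1-2n^{-3}$, whatever valid answers the oracle gives, $D$ contains every $p\in P$ with $\rho(p,A)>\Gamma r$. This holds in each of the following settings.*

*(a) $T=\lceil 20000\,c^d\,n^{1/J}\Lambda L\ln n\rceil$ and $\Gamma=K^J$, for any integer $1\le J\le n$.*

*(b) $T=\lceil 6d(5c)^dL\ln n\rceil$ and $\Gamma=2$, provided $d\le\Lambda$.*

Part (b) is a volume argument. Part (a) must avoid losing any factor $2^{O(d)}$, and it rests on the following dimension-free fact.

**Lemma 1.** *The weights $w_Q$ are symmetric. The flux $\Phi(X,Y)$ is symmetric, is nondecreasing in each argument under inclusion, and satisfies $1/2\le\Phi(X,Y)\le\min\{|X|,|Y|\}$.*

The idea is to follow a ray from an undiscovered point $y$ towards a facet shared with a known point $x$. On the way, the ray crosses a thin layer in which $y$ is just over $c$ times closer than every known point. A query there forces the oracle to reveal something new. By (1), probes from the known points reach this layer about $c^{-d}$ times as often as probes from $y$ would. The chance of crossing a cut is thus governed by its flux, and there are few cuts of small flux.

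The difficulty is that much of the flux may lead to points near $A$, from which we never probe. An anchor can stand in for those points, but only when $y$ is $K$ times farther out than they are. We therefore use $J$ nested distance thresholds and find two consecutive ones between which the flux changes little. This step causes the $n^{o(1)}$ loss. The proofs are in Appendix B.

## 4 Building a Coreset

The algorithm has an integer parameter $m\ge1$. Samples locate the regions that contain at least $m$ points, and Algorithm 1 lists the $O(km)$ points far from those regions. A second sample represents everything else. Below, $C$ is a sufficiently large absolute constant, and samples are counted with multiplicity.

---

**Algorithm 2** Coreset from samples and ANN calls

1. **Input:** $k$, $m$, $\epsilon$, and a pair $(T,\Gamma)$ from Theorem 3
2. Draw a multiset $S_1$ of $s_1=\lceil C(n/m)\ln n\rceil$ samples
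3. **for** $\delta=1,2,4,\dots$ **do**
4. &emsp; Call $x\in S_1$ *dense* if $(n/s_1)\,|S_1\cap B(x,\delta)|\ge2m$
5. &emsp; $A\leftarrow$ a maximal set of dense points with pairwise distances greater than $2\delta$
6. &emsp; If $A\ne\emptyset$, run Algorithm 1 on $(A,3\delta,T)$, aborting as soon as $|D|>7km$
7. &emsp; If it ran to completion, leave the loop
8. $X\leftarrow\{p\in D:\rho(p,A)>3\Gamma\delta\}$
9. Draw a multiset $S_2$ of $s_2=\lceil C(n/m)\,\Gamma^2\epsilon^{-6}\ln^2(n\Gamma/\epsilon)\rceil$ samples
10. **Output:** the points of $X$ with weight $1$, and the points of $S_2$ outside $X$ with weight $n/s_2$

---

**Theorem 4.** *Suppose $5km<n$, $0<\epsilon\le1/100$ and $\log_2\Delta\le n$. Algorithm 2 draws $s_1+s_2$ samples and makes $O(kmT\log\Delta)$ ANN calls. With probability $1-O(n^{-2})$ its output is a $30\epsilon$-coreset.*

Up to lower-order factors, the algorithm uses $n/m$ samples and $km\,c^d$ calls. Balancing the two gives Theorem 1. The proofs are in Appendix C.

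## 5 Lower Bound

For each $m$, it is impossible to improve substantially on both of these budgets at once.

**Theorem 5.** *Let $k\ge2$, $\alpha\ge 1$ and $\beta=\lceil3000\alpha\rceil$, and let $m$ be an integer with $1\le m\le n/(4\beta k)$. For some $\Delta=(ncd)^{O(1)}$, every algorithm that is $\alpha$-approximate with probability at least $2/3$, for every input and every $c$-ANN oracle, needs $\Omega(n/(\alpha m))$ samples or $\Omega(km\,c^d)$ ANN calls.*

The hard instance has $k-1$ gadgets, each with two rows of $m$ known points. A pocket of $\beta m$ further points is hidden beside one known point, and it decides which row deserves the center. Samples rarely hit a given pocket. An ANN call can inspect the surroundings of only one known point, and only an $O(c^{-d})$ fraction of them. The proofs of Theorems 5 and 2 are in Appendix D.

## 6 Conclusion

When the ANN oracle holds the data and samples are available, clustering does not require a query for every point. About $\sqrt{nk\,c^d}$ queries are necessary and sufficient, until this quantity reaches $n$. Our bounds leave a gap of $n^{o(1)}\log^2\Delta$, which becomes polylogarithmic in fixed dimension. We have not optimized the dependence on $\epsilon$, and we have counted queries rather than running time.

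## A Additional Preliminaries

We use four known results.

**Fact 1** (Ball, 1997, Lemma 2.2). *For a unit vector $v\in\mathbb{R}^d$ and $\kappa\ge0$, we have $\sigma\{u:\langle u,v\rangle>\kappa\}\le e^{-d\kappa^2/2}$.*

**Fact 2** (Karger, 1993; Karger and Stein, 1996). *Consider an undirected graph with nonnegative weights, at most $n$ vertices and minimum cut $\lambda>0$. For each integer $i\ge1$, it has at most $n^{2i}$ cuts of weight at most $i\lambda$.*

**Fact 3** (Narayanan and Nelson, 2019). *For $0<\epsilon<1$ there is a map $\varphi:\mathbb{R}^d\to\mathbb{R}^{d'}$, with $d'=O(\epsilon^{-2}\log n)$, such that $|p-x|\le|\varphi(p)-\varphi(x)|\le(1+\epsilon)|p-x|$ for all $p\in P$ and $x\in\mathbb{R}^d$.*

**Fact 4** (Chernoff bound). *Let $g:P\to[0,M]$, let $b\ge\sum_{p\in P}g(p)$ and let $0<\epsilon\le1$. If $S$ consists of $s$ samples, then*
$$\Pr\Big[\Big|\frac ns\sum_{p\in S}g(p)-\sum_{p\in P}g(p)\Big|\ge\epsilon b\Big]\le2\exp\Big(-\frac{\epsilon^2sb}{3nM}\Big).$$

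## B Finding the Far Points

For $\emptyset\ne U\subsetneq P$, define
$$G(U)=\{q:\ c\,\rho(q,U)<\rho(q,P\setminus U)\}.$$
Every valid answer to a query in $G(U)$ belongs to $U$.

*Proof of Theorem 3.* The number of calls is clear. For the analysis, draw the $T$ probes of every $x\in P$ in advance. The good events below depend only on these probes, so they cover all behaviours of the oracle.

**Part (a).** For $0\le j\le J$, let $F_j=\{p\in P:\rho(p,A)>K^jr\}$ and $Q_j=A\cup F_j$. Call a pair $(j,U)$ *admissible* if $j<J$, $U\subseteq F_j$, the set $U'=U\cap F_{j+1}$ is nonempty, and
$$\Phi(Q_{j+1}\setminus U',U')\ \ge\ n^{-1/J}\,\Phi(Q_j\setminus U,U).$$
Say that the pair *fails* if no probe from a point of $Q_j\setminus U$ lies in $G(U)$.

We have $Q_{j+1}\setminus U'\subseteq P\setminus U$. Apply Lemma 2 below with $b=K^jr$, and then the monotonicity in Lemma 1. For an admissible pair this gives
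$$\sum_{x\in Q_j\setminus U}\mu_x(G(U))\ \ge\ \frac{\Phi(P\setminus U,U')}{720\,c^d\Lambda L}\ \ge\ \frac{\Phi(Q_j\setminus U,U)}{720\,c^d\,n^{1/J}\Lambda L}.$$
Let $i=\lceil2\Phi(Q_j\setminus U,U)\rceil$. Since this flux is at least $1/2$, it is at least $i/4$. The pair therefore fails with probability at most $\exp(-T\sum_x\mu_x(G(U)))\le n^{-6i}$.

The number $\Phi(Q_j\setminus U,U)$ is the weight of a cut in the undirected graph on $Q_j$ with weights $w_{Q_j}$. By Lemma 1, this graph has minimum cut at least $1/2$. The cut determines $U$, which is its side not containing $A$. By Fact 2, at most $n^{2i}$ sets $U$ have given values of $j$ and $i$. So the probability that some admissible pair fails is at most $J\sum_{i\ge1}n^{-4i}\le2n^{-3}$.

Suppose that no admissible pair fails, but the final set $D$ misses a point of $F_J$. Put $U_j=F_j\setminus D$ and $\phi_j=\Phi(Q_j\setminus U_j,U_j)$. All the sets $U_j$ are nonempty, and Lemma 1 gives $\phi_0\le n/2$ and $\phi_J\ge1/2$. Hence $\phi_{j+1}\ge n^{-1/J}\phi_j$ for some $j<J$, and $(j,U_j)$ is admissible.

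Some point of $Q_j\setminus U_j\subseteq D$ therefore has a probe in $G(U_j)$. The algorithm queried this probe and received a point of $U_j$. That point is farther than $r$ from $A$, so it was added to $D$. This contradicts the definition of $U_j$.

**Part (b).** Here $\kappa\ge1$. Take distinct $x,p\in P$ and let $\ell=|x-p|$. The ball $B(p,\ell/(4c))$ lies at distances between $3\ell/4$ and $5\ell/4$ from $x$, so it is in the support of $\mu_x$. By (1), its measure is at least $1/(dL(5c)^d)$. Thus, with probability at least $1-n^{-4}$, for every such pair some probe from $x$ lands in this ball.

Suppose now that $p\notin D$ and $\rho(p,A)>2r$. Let $x$ be a point of $D$ nearest to $p$, so that $\ell\le\rho(p,A)$. The answer $y$ to the probe above satisfies $|y-p|\le(c+1)\ell/(4c)\le\ell/2$. Hence $y\notin D$, although $\rho(y,A)\ge\rho(p,A)/2>r$. This is a contradiction. $\square$

*Proof of Lemma 1.* Reflection in the bisector of $y$ and $v$ exchanges the two points and fixes their facet pointwise. So $w_Q(y,v)=w_Q(v,y)$, and $\Phi$ is symmetric.

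Fix $y$ and a direction $u$. For $v\ne y$, let $\tau_v=|v-y|^2/(2\langle u,v-y\rangle)$ if the denominator is positive, and let $\tau_v=\infty$ otherwise. For $t\ge0$, the point $y+tu$ is strictly closer to $y$ than to $v$ exactly when $t<\tau_v$. So the ray meets the facet of $v$ exactly when $\tau_v$ is finite and smaller than all the other times.

The vectors $(v-y)/|v-y|^2$ are distinct, so ties between finite times occur only for a null set of directions. With $\min\emptyset=\infty$, it follows that
$$\Phi(X,Y)=\sum_{y\in Y}\sigma\Big\{u:\ \min_{v\in X}\tau_v<\min_{v\in Y\setminus\{y\}}\tau_v\Big\}.\tag{2}$$
The right side is at most $|Y|$ and is nondecreasing in $X$. By symmetry, it is also at most $|X|$ and nondecreasing in $Y$. Finally, for $x\in X$ and $y\in Y$ we get $\Phi(X,Y)\ge\Phi(\{x\},\{y\})=1/2$. $\square$

**Lemma 2.** *Let $b>0$ and $F=\{p\in P:\rho(p,A)>b\}$. Let $U\subseteq F$, and suppose that $U'=\{y\in U:\rho(y,A)>Kb\}$ is nonempty. Then*
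$$\sum_{x\in(A\cup F)\setminus U}\mu_x(G(U))\ \ge\ \frac{\Phi(P\setminus U,U')}{720\,c^d\Lambda L}.$$

*Proof.* Write $Z=P\setminus U$, and note that $A\subseteq Z$.

**Typical rays.** Call a direction $u$ *typical* if $|\langle u,p-p'\rangle|\le\kappa|p-p'|$ for all $p,p'\in P$. By Fact 1, the other directions have measure at most $n^2e^{-\Lambda/2}\le n^{-3}$.

For $y\in U'$, let $\Theta_y$ be the set of typical directions counted in formula (2) for $\Phi(Z,U')$. By Lemma 1,
$$\sum_{y\in U'}\sigma(\Theta_y)\ \ge\ \Phi(Z,U')-n^{-2}\ \ge\ \Phi(Z,U')/2.\tag{3}$$

Fix $y\in U'$ and $u\in\Theta_y$, and let $t^*=\min_{v\in Z}\tau_v<\infty$. For $0<t\le t^*$, put
$$q=y+tu,\qquad f=\rho(q,Z),\qquad H(t)=f^2/t^2.$$
Then $y$ is the unique nearest point of $U'$ to $q$. The function $H$ is continuous and piecewise smooth, with $H(t^*)=1$ and $H(t)\to\infty$ as $t\to0$. Define the layer
$$I=\{t\in(0,t^*):\ 1+1/d\le H(t)/c^2\le1+2/d\}.$$
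For $t\in I$ we have $f>ct\ge c\,\rho(q,U)$, so $q\in G(U)$.

**Distances in the layer.** Let $t\in I$, let $v$ be any nearest point of $Z$ to $q$, and put $\ell=|v-y|$. We have
$$\frac1{2d}\le1-\frac1H\le\ln H\le2\ln c+\frac2d\le\kappa^2.$$
Also $f^2(1-1/H)=f^2-t^2=\ell^2-2t\langle u,v-y\rangle$. Since $u$ is typical and $t\le f$, the last term has absolute value at most $2\kappa f\ell$.

It follows that $\ell^2-2\kappa f\ell\le\kappa^2f^2$, which gives $\ell\le3\kappa f$. In the other direction, $f^2/(2d)\le\ell(\ell+2\kappa f)\le5\kappa f\ell$. Together,
$$\frac{\ell}{3\kappa}\le f\le10\,d\kappa\,\ell.\tag{4}$$

**Width of the layer.** At almost every $t\in I$,
$$\Big|\frac{\mathrm d\ln H}{\mathrm d\ln t}\Big|=\frac{|2t\langle u,v-y\rangle-2\ell^2|}{f^2}\le6\kappa^2+18\kappa^2=24\kappa^2.$$
Within $I$, the function $\ln H$ must traverse an interval of length $\ln\frac{d+2}{d+1}\ge\frac1{3d}$. Therefore
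$$\int_I\frac{\mathrm dt}{t}\ \ge\ \frac1{72\,d\kappa^2}=\frac1{72\Lambda}.\tag{5}$$

**A point whose probes reach the layer.** We claim that for each $t\in I$ there is $x\in(A\cup F)\setminus U$ with
$$f^2\le|q-x|^2\le(1+1/d)f^2.\tag{6}$$
If $v\in F$, take $x=v$. Otherwise, take an anchor $x$ with $|v-x|\le b$. Since $|y-x|>Kb$, we have $\ell\ge(K-1)b\ge33\Lambda b$. So $b\le\ell$, and $b\le\kappa f/(11\Lambda)$ by (4). Using again that $u$ is typical,
$$\begin{aligned}|q-x|^2-f^2&=2\langle y-v,v-x\rangle+2t\langle u,v-x\rangle+|v-x|^2\\&\le b\,(3\ell+2\kappa f)\ \le\ 11\kappa fb\ \le\ f^2/d.\end{aligned}$$
The lower bound in (6) holds because $x\in Z$. This proves the claim.

By (4), (6) and $1\le\ell\le\Delta$, the point $q$ lies in the support of $\mu_x$. Moreover,
$$|q-x|^d\le(1+1/d)^{d/2}(1+2/d)^{d/2}c^dt^d\le5c^dt^d.$$
So the densities of the measures $\mu_x$, for $x\in(A\cup F)\setminus U$, sum to at least $1/(5L\omega c^dt^d)$ at $q$.

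**Integration.** The layers of different points $y$ are disjoint, because each lies in the open Voronoi cell of its own point in $U'$. Integrating in polar coordinates about each $y$ gives
$$\sum_{x\in(A\cup F)\setminus U}\mu_x(G(U))\ \ge\ \sum_{y\in U'}\int_{\Theta_y}\int_I\frac{\omega\,t^{d-1}}{5L\omega c^dt^d}\,\mathrm dt\,\mathrm d\sigma(u).$$
The lemma now follows from (3) and (5). $\square$

## C Building a Coreset

*Proof of Theorem 1.* Let $N=\epsilon^{-3}\sqrt{nk\,c^d}$. With probability at least $1-n^{-2}$, a set of $\lceil3n\ln n\rceil$ samples reveals all of $P$. This gives the first term of the minimum. It also gives the second term if $N\ge n/10$ or $\log_2\Delta>n$.

Otherwise $kc^d<n$ and $\epsilon>1/n$. Take $m=\lceil\epsilon^{-3}\sqrt{n/(kc^d)}\rceil$. Then
$$km\,c^d\le2N,\qquad 5km<n,\qquad (n/m)\,\epsilon^{-6}\le N.$$
Apply Theorem 4 with accuracy $\epsilon/50$. The number of queries is
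$$O\big(N\,(T/c^d)\log\Delta+N\,\Gamma^2\log^2(n\Gamma)\big).$$

Since $c^d<n$, both $\Lambda$ and $K$ are $O(\log n)$. In Theorem 3(a), choose $J=\lceil\sqrt{\ln n/\ln K}\rceil$. Then $n^{1/J}$ and $\Gamma=K^J$ are both $2^{O(\sqrt{\log n\log\log n})}$, which gives the first value of $E$.

For the second value, use Theorem 3(b) if $d\le\Lambda$. If $d>\Lambda$, then $2^d>n$ and the $O(n\log n)$ bound suffices. $\square$

*Proof of Theorem 4.* Once $\delta\ge\Delta$, the set $A$ is a single point and $D=A$. So the loop has at most $\log_2\Delta+2$ rounds, each with at most $7kmT$ calls.

Apply Theorem 3 to every round, imagining it run to completion, and take a union bound. With probability $1-O(n^{-2})$, the set $X$ consists of all points of $P$ farther than $3\Gamma\delta$ from the final $A$. Lemma 3 supplies the other hypotheses of Lemma 4, and $S_2$ is independent of $\delta$, $A$ and $X$. Lemma 4 completes the proof. $\square$

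**Lemma 3.** *With probability $1-O(n^{-2})$, the final $\delta$ and $A$ satisfy $(\delta/4)^z\le\mathsf{OPT}/(km)$, and $|P\cap B(a,\delta)|\ge m$ for every $a\in A$.*

*Proof.* There are at most $2n^2$ nonempty sets $W$ of the form $P\cap B(x,t)$ with $x\in P\cup\mathcal C^*$. By Fact 4, with probability $1-O(n^{-2})$ the following holds for all of them: the estimate $(n/s_1)|S_1\cap W|$ is at least $2m$ if $|W|\ge4m$, and is below $2m$ if $|W|<m$. Assume this event. The claim about the anchors is then immediate.

We show that any round with $(\delta/2)^z\ge\mathsf{OPT}/(km)$ runs to completion. At most $km$ points lie outside the balls of radius $\delta/2$ about $\mathcal C^*$. Call one of these balls *heavy* if it contains at least $4m$ points. At most $5km<n$ points lie in no heavy ball, so a heavy ball exists.

Each heavy ball contains a point $x\in S_1$. It is contained in $B(x,\delta)$, so $x$ is dense and hence within $2\delta$ of $A$. Thus $A\ne\emptyset$, and at most $5km$ points are farther than $3\delta$ from $A$. Each of the balls contains at most one anchor, so $|A|\le k+km$. Hence $|D|\le7km$ throughout the round.

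If the final $\delta$ exceeds $1$, the round $\delta/2$ did not complete, and the bound on $\delta$ follows. If $\delta=1$, note that an open ball of radius $1/2$ contains at most one point of $P$. So $\mathsf{OPT}\ge(n-k)/2^z\ge km$, and the bound holds again. $\square$

**Lemma 4.** *Suppose the conclusions of Lemma 3 hold and $X=\{p\in P:\rho(p,A)>3\Gamma\delta\}$. With probability $1-O(n^{-2})$ over $S_2$, the output of Algorithm 2 is a $30\epsilon$-coreset.*

*Proof.* Let $Y=P\setminus X$. For a function $g$, write $g(Y)=\sum_{p\in Y}g(p)$ and $\hat g=(n/s_2)\sum_{p\in S_2\cap Y}g(p)$.

Given centers $\mathcal C$, let $V=\mathsf{COST}(P,\mathcal C)\ge\mathsf{OPT}$, and let $\hat V$ be the cost of the output. The set $X$ contributes equally to both. Put $R=3\Gamma\delta/\epsilon$ and split the cost of a point as $\rho(p,\mathcal C)^z=g(p)+h(p)$, where
$$g(p)=\min\{\rho(p,\mathcal C),R\}^z,\qquad h(p)=\max\{\rho(p,\mathcal C)^z-R^z,\,0\}.$$

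**The part $h$.** Assign each $p\in Y$ to a nearest anchor $a(p)$, so that $|p-a(p)|\le\epsilon R$. Anchors are more than $2\delta$ apart. The cell of an anchor $a$ therefore contains $P\cap B(a,\delta)$, and has at least $m$ points. By Fact 4, with probability $1-O(n^{-2})$ the sampled weight of every cell is within a factor $1\pm\epsilon$ of its size. This event does not depend on $\mathcal C$.

If $h(p)\ne h(a(p))$, then one of the two points is farther than $R$ from $\mathcal C$, and so $\rho(p,\mathcal C)\ge R/2$. Their distances to $\mathcal C$ then differ by at most $2\epsilon\rho(p,\mathcal C)$. In all cases,
$$|h(p)-h(a(p))|\le6\epsilon\,\rho(p,\mathcal C)^z.$$
Replacing each point by its anchor in both sums gives
$$|\hat h-h(Y)|\le6\epsilon\hat V+6\epsilon V+\epsilon(1+6\epsilon)V\le6\epsilon\hat V+8\epsilon V.\tag{7}$$

**The part $g$.** By Lemma 3,
$$R^z\le\frac{144\,\Gamma^2}{\epsilon^2}\cdot\frac{\mathsf{OPT}}{km}.\tag{8}$$
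Take $\varphi$ from Fact 3, and let $g_1(p)=\min\{\rho(\varphi(p),\varphi(\mathcal C)),R\}^z$. Then $g\le g_1\le(1+3\epsilon)g$.

Let $\eta=\epsilon^3/(288\,n\Gamma^2)$. Choose an $\eta R$-net $\mathcal N$ of $\bigcup_{p\in P}B(\varphi(p),R)$ with $|\mathcal N|\le n(3/\eta)^{d'}$. Delete the points of $\varphi(\mathcal C)$ outside this union, which does not affect $g_1$. Move the remaining points to their nearest net points, and call the resulting function $g_2$. Then $|g_1-g_2|\le2\eta R^z\le\epsilon\,\mathsf{OPT}/n$ on $P$.

As $\mathcal C$ varies, the number of possible functions $g_2$ is at most
$$(|\mathcal N|+1)^k=\exp\big(O(k\epsilon^{-2}\ln^2(n\Gamma/\epsilon))\big).$$
By Fact 4 and (8), each of them satisfies $|\hat g_2-g_2(Y)|\le\epsilon\,(g_2(Y)+\mathsf{OPT})$, except with probability
$$2\exp\Big(-\frac{\epsilon^4s_2km}{432\,\Gamma^2n}\Big)\le2\exp\Big(-\frac{C}{432}\,k\epsilon^{-2}\ln^2(n\Gamma/\epsilon)\Big).$$
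For large $C$, all these inequalities hold together with probability $1-O(n^{-2})$.

Both $Y$ and its sample have total weight at most $n$, and $g_2(Y)\le2V$. Passing from $g$ to $g_1$ to $g_2$ in both sums gives
$$|\hat g-g(Y)|\le3\epsilon(\hat V+V)+2\epsilon V+3\epsilon V.\tag{9}$$

Adding (7) and (9), we obtain $|\hat V-V|\le9\epsilon\hat V+16\epsilon V$ for every $\mathcal C$. Hence $|\hat V-V|\le25\epsilon V/(1-9\epsilon)\le30\epsilon V$. $\square$

## D Lower Bound

*Proof of Theorem 2.* An oracle for a smaller value of $c$ is also a $c$-ANN oracle, so we may assume $c^d\le n$. Note that $n\ge4\beta k$. Let $m^*=\sqrt{n/(\beta kc^d)}$.

If $m^*\ge4$, apply Theorem 5 with $m=\lfloor m^*/4\rfloor$. Both alternatives are then $\Omega(\sqrt{nk\,c^d/\alpha})$. If $m^*<4$, apply it with $m=1$. Since $kc^d>n/(16\beta)$, both alternatives are $\Omega(n/\alpha)$.

For an algorithm that uses only samples, take $m=1$. For one that uses only ANN calls, take $m=\lfloor n/(4\beta k)\rfloor$. $\square$

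*Proof of Theorem 5.* If $c^d<e$, replace $c$ by $1$, which changes the bound by a constant factor. So either $c=1$ or $c^d\ge e$. Let $k'=k-1$ and $M=\beta m$, and define the lengths
$$\ell_1=6cdM,\quad\ell_2=10d\ell_1,\quad\ell_3=n\ell_2,\quad\ell_4=10n\ell_3,\quad\ell_5=20n^2\ell_4.$$

**The instance.** A fixed set $P_0$ of *visible* points lies on the first coordinate axis, whose unit vector is $e_1$. It has two parts.

- The *bulk* consists of $n-k'(2m+M)\ge n/2$ points at positions $0,1,2,\dots$
- Gadget $i\in\{1,\dots,k'\}$ has two *rows*, starting at positions $i\ell_5$ and $i\ell_5+\ell_4$. Each row consists of $m$ *hosts* spaced $\ell_2$ apart.

Independently for each gadget, choose one of its $2m$ hosts $x$ uniformly, and choose an offset $v$. If $c=1$, let $v=\ell_1e_1$. Otherwise let $v$ be uniform in the shell $\ell_1/2\le|v|\le\ell_1$. Add the *pocket* $\{x+v+je_1:0\le j<M\}$.

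Every pocket point is at distance between $\ell_1/3$ and $2\ell_1$ from its host. The resulting set $P$ has $n$ points, with pairwise distances in $[1,(ncd)^{O(1)}]$.

**The oracle.** Say that $q$ *exposes* a pocket if $c|q-p|<\rho(q,P_0)$ for some point $p$ of that pocket. By Lemma 5 below, at most one pocket is exposed. If one is, the oracle returns its point nearest to $q$, which is an exact nearest neighbour. Otherwise it returns a nearest point of $P_0$, which is a valid answer. Ties are broken by a fixed rule.

**A good solution identifies most pocket rows.** Every row, together with its pocket if it has one, lies within $\ell_3$ of its start. Placing centers at the origin and at the start of each row with a pocket shows that
$$\mathsf{OPT}\le n\ell_3^z+k'm(\ell_4+\ell_3)^z\le3k'm\,\ell_4^z.$$

For any output $\mathcal C$, define its *guess* for gadget $i$ to be the row whose start is closer to $\mathcal C$, taking the first row in case of a tie. The guess is right if that row has the pocket.

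Let $\mathcal C$ be $\alpha$-approximate. Consider the $k$ disjoint balls $B(i\ell_5e_1,\ell_5/3)$ for $0\le i\le k'$. If one of them has no center, the cost is at least $(\ell_5/3-2\ell_4)^z\ge4n^2\ell_4^z>\alpha\,\mathsf{OPT}$. So each has exactly one center.

In particular, the two row starts of a gadget cannot both be at distance less than $\ell_4/2$ from $\mathcal C$. If the guess is wrong, the pocket therefore costs at least $M(\ell_4/2-\ell_3)^z\ge M\ell_4^z/9$. With $k'/100$ or more wrong guesses, the cost would be at least $\beta k'm\,\ell_4^z/900>\alpha\,\mathsf{OPT}$. Hence more than $0.99k'$ guesses are right.

**Few queries cannot identify them.** Suppose the algorithm draws at most $n/(20M)$ samples and makes at most $k'mc^d/1200$ calls. Label the points of $P$ by $1,\dots,n$, giving each visible point a fixed label and each pocket a fixed block of labels. Draw the labels of the samples in advance. *Charge* a call at $q$ to the gadget containing the host $x(q)$ of Lemma 5, and put $t=\lfloor mc^d/60\rfloor$.

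Fix a gadget $i$. A sample label falls in its pocket with probability at most $1/20$. Condition on a sequence of labels for which this does not happen, on the algorithm's coins, and on all the other pockets.

Define the *null run* by answering every call as though pocket $i$ were not exposed. If this run would exceed a budget or fail to answer, stop it with an arbitrary output. The null run is independent of pocket $i$, so its guess for gadget $i$ is right with probability $1/2$. By Lemma 5, its first $t$ calls charged to gadget $i$ expose the pocket with probability at most
$$t\cdot\frac1{2m}\cdot\frac{6}{c^d}\le\frac1{20}.$$

If they do not expose it, and the real run charges at most $t$ calls to gadget $i$, then the two runs coincide. Removing the conditioning,
$$\Pr[\text{guess } i\text{ is right}]\le0.6+\Pr[\text{the real run charges more than } t\text{ calls to } i].$$

Since $t+1>mc^d/60$, at most $k'/20$ gadgets are charged more than $t$ calls. The expected number of right guesses is thus at most $0.65k'$. By Markov's inequality, the output is $\alpha$-approximate with probability at most $0.65/0.99<2/3$. Some fixed instance and its oracle therefore defeat the algorithm. $\square$

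**Lemma 5.** *For every $q\in\mathbb{R}^d$ there is a host $x(q)$, depending only on $q$, such that $q$ can expose a pocket only if that pocket is attached to $x(q)$. Given that a pocket is attached there, $q$ exposes it with probability at most $6c^{-d}$ over the offset.*

*Proof.* If $c=1$, all of $P$ lies on the axis. A pocket lies to the right of its host, with no visible point between them. It can be exposed only if its host is the last visible point to the left of the projection of $q$. This determines $x(q)$, which we choose arbitrarily if there is no such host. The probability bound is trivial.

Now let $c^d\ge e$, so that $c\ge1+1/d$. Suppose $q$ exposes a pocket with host $x$ and offset $v$. Then $c|q-p|<|q-x|$ for some point $p$ of the pocket. Hence $|q-x|<|q-x|/c+2\ell_1$, which gives $|q-x|<4d\ell_1$. Hosts are at least $10d\ell_1$ apart, so we can take $x(q)$ to be a host nearest to $q$.

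Translate $x$ to the origin. From $\ell_1/3\le|p|\le2|q|$ we get $|q|\ge cdM$. Therefore
$$|q-v|\le|q|/c+M\le\gamma|q|,\qquad\text{where }\gamma=(1+1/d)/c\le1.$$
Rescale so that $\ell_1=1$. We claim that the set $\{v:|v|\le1,\ |v-q|\le\gamma|q|\}$ lies in a ball of radius $\gamma$.

This is clear if $|q|\le1$. Otherwise let
$$\lambda=\frac{1+(1-\gamma^2)|q|^2}{2|q|^2}\in(0,1].$$
Add $\lambda$ times the inequality $|v-q|^2\le\gamma^2|q|^2$ to $1-\lambda$ times the inequality $|v|^2\le1$. The result is
$$|v-\lambda q|^2\le1-\lambda^2|q|^2\le\gamma^2,$$
where the last step uses $\lambda|q|\ge\sqrt{1-\gamma^2}$, by the AM–GM inequality. This proves the claim.

The shell has at least half the volume of the unit ball. The probability of exposure is therefore at most $2\gamma^d\le2e\,c^{-d}\le6c^{-d}$. $\square$
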